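# A Sharp Threshold of One Quarter between One-Step Pseudo-Small and Small Sets for Symmetric Log-Concave Shift Chains

Claude

*Autonomous unpublished manuscript*

Roberts and Rosenthal (2001) showed that if the transition densities of a Markov chain are shifts of one unimodal density on the line, then every $(1,\epsilon)$-pseudo-small set is $(1,\epsilon)$-small. We ask how much of this survives in $\mathbf R^d$. For shifts of a symmetric log-concave density, we prove that every $(1,\frac14)$-pseudo-small set is small in one step, whatever the dimension. We construct examples showing that no smaller constant has this property, and show that the threshold in dimension $d$ is $\frac14-\Theta(1/d)$. For fixed $\epsilon>\frac14$ and large $d$, the $d$-th root of the worst minorisation constant in this class lies within absolute constant factors of $\epsilon-\frac14$. As a geometric consequence, translates of a symmetric convex body which overlap pairwise in at least a quarter of their volume have a common point. For shifts of any density with convex level sets, and $\epsilon>1-1/d$, we obtain the minorisation constant $1-d(1-\epsilon)$, in which the factor $d$ is best possible.

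Keywords. Small set, pseudo-small set, minorisation condition, log-concave density, Helly-type theorem.

## 1. Introduction.

A minorisation condition asks that the transition laws from all points of a set $C$ share a component. A pseudo-minorisation condition asks this only of two points at a time. The second condition is enough for coupling two copies of a chain, and it is usually easier to check. The first is the one used to construct regenerations (see e.g. Meyn and Tweedie, 1993).

Roberts and Rosenthal (2001) compared the two conditions. Under mild assumptions a pseudo-small set is small, but this may take more steps and a worse constant. Their Proposition 10 gives a setting in which nothing is lost: if $P(x,dy)=f(y-\phi(x))\,dy$ on the line, with $f$ unimodal and $\phi$ monotone, then the two one-step constants are equal. They also suggest that pseudo-small sets gain most in high dimensions.

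We study the same chains in $\mathbf R^d$, with no restriction on $\phi$. This class contains random walks and nonlinear autoregressions with additive noise. One might expect any fixed pairwise overlap $\epsilon<1$ to be compatible with having no common component once $d$ is large. For symmetric log-concave noise we show that there is instead a sharp threshold.

* If $\epsilon\ge\frac14-\frac1{120(d+1)}$, then every $(1,\epsilon)$-pseudo-small set is small in one step (Theorem 6).
* If $d\ge2$ and $\epsilon\le\frac14(1-\frac1d)^2$, then a $(1,\epsilon)$-pseudo-small set may have no one-step minorisation at all (Example #2).
* For fixed $\epsilon\in(\frac14,1)$, the worst minorisation constant decays exponentially in $d$. Its $d$-th root lies asymptotically between $\frac16(\epsilon-\frac14)$ and $e(\epsilon-\frac14)$ (Corollary 7).

We also bound the thresholds for non-symmetric log-concave noise and for symmetric unimodal noise, but we do not determine those two exactly.

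The closest probabilistic result that we know of is still Proposition 10 of Roberts and Rosenthal (2001). Qin and Hobert (2021) study a different question, namely how poor the convergence bounds from one-step drift and minorisation must be in high dimensions.

For uniform noise our question is one of convex geometry. Pairwise intersection of translates of a convex body forces a common point only when the body is a parallelotope (Sz.-Nagy, 1954). Quantitative Helly theorems bound a total intersection from below, both for convex sets (Bárány, Katchalski and Pach, 1982) and for log-concave functions (Ivanov and Naszódi, 2022; Friedland, 2026). However, they use subfamilies whose size grows with $d$. From pairs alone, an elementary argument gives the sufficient overlap $\frac12$ for symmetric densities, and the inequality of Grünbaum (1960) gives $1-1/e$ for log-concave ones. We shall see that neither constant can be improved without using the shift structure. We have not found the constant $\frac14$ in the literature.

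Our proof averages a two-point inequality over the contact points of a smallest enclosing ball, as in the usual proof of the theorem of Jung (1901). It also uses the positivity of entrywise powers of a Gram matrix, as in Schoenberg (1942). The new ingredient is the two-point inequality itself (Proposition 3), which bounds a shift in terms of a correlation of signs.

Section 2 fixes notation. Section 3 extends the one-dimensional result to all unimodal shifts, and Section 4 gives the examples. Section 5 proves the two-point inequality, and Section 6 deduces the threshold. Section 7 weakens the hypotheses. An Appendix lists the standard facts (A1)–(A4) which we use.

## 2. Definitions.

**Definition.** A set $C$ is $(1,\delta)$-*small* if some probability measure $\nu$ satisfies $P(x,\cdot)\ge\delta\nu(\cdot)$ for all $x\in C$. It is 1-*small* if this holds for some $\delta>0$. It is $(1,\epsilon)$-*pseudo-small* if each pair of its points forms a $(1,\epsilon)$-small set.

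A probability density $f$ on $\mathbf R^d$ is *unimodal* if every set $\{f>t\}$ is convex, and *symmetric* if $f(-y)=f(y)$. It is *log-concave* if $\log f$ is concave, the value $-\infty$ being allowed. A *symmetric convex body* is a compact convex set $K=-K$ with non-empty interior. We write $|K|$ for volume.

**Definition.** A *shift chain* on $\mathbf R^d$ with *noise density* $f$ has transition probabilities
$$P(x,dy)=f(y-\phi(x))\,dy,$$
where $\phi:\mathbf R^d\to\mathbf R^d$ is measurable. The *overlap function* of $f$ is
$$g(u)=\int\min[f(y),f(y-u)]\,dy.$$

The function $g$ is continuous, equals 1 at the origin, and tends to 0 at infinity. Put $S=\phi(C)$. Then $C$ is $(1,\epsilon)$-pseudo-small exactly when
$$g(v-v')\ge\epsilon,\qquad v,v'\in S.\tag{1}$$
A set satisfying (1) with $\epsilon>0$ is bounded, and its closure also satisfies (1).

If $0\le h\le f(\cdot-v)$ for all $v\in S$, then $C$ is $(1,\int h)$-small. For finite $S$, the largest smallness constant is $\int\min_{v\in S}f(y-v)\,dy$.

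For a convex set $L$ of finite volume and $u\ne0$, let
$$\Lambda_u(L)=|L|-|L\cap(L+u)|=\int_{u^\perp}\min[\,\|u\|_2,\ r_L(y)\,]\,dy,$$
where $r_L(y)$ is the length of $L\cap(y+\mathbf Ru)$. Thus $\Lambda_u(L)$ increases with $L$. If $f$ is unimodal, then
$$1-g(u)=\int_0^\infty\Lambda_u(\{f>t\})\,dt,\tag{2}$$
and consequently
$$1-g(su)\le s\,(1-g(u)),\qquad s\ge1.\tag{3}$$

## 3. Unimodal shifts.

Our first result reduces to Proposition 10 of Roberts and Rosenthal (2001) when $d=1$. The choice of basis in its proof is Auerbach's classical one.

**Proposition 1.** *Consider a shift chain on $\mathbf R^d$ with unimodal noise density. If $C$ is $(1,\epsilon)$-pseudo-small with $\epsilon>1-1/d$, then $C$ is $(1,\,1-d(1-\epsilon))$-small.*

**Proof.** Replace $S$ by its closure. We may assume that the span of $S-S$ has dimension $k\ge1$. Choose $u_1,\dots,u_k\in S-S$ spanning a parallelotope of the largest possible $k$-volume. By Cramer's rule, every element of $S-S$ has coordinates in $[-1,1]$ in this basis. Hence $S$ lies in a translate $B$ of $[0,u_1]+\dots+[0,u_k]$.

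Let $h(y)$ be the minimum of $f(y-v)$ over the vertices $v$ of $B$. By unimodality, $h\le f(\cdot-v)$ for all $v\in B$.

Fix $t>0$, and put $L_0=\{f>t\}$ and $L_i=L_{i-1}\cap(L_{i-1}+u_i)$. The set $\{h>t\}$ is a translate of $L_k$, and
$$|L_0|-|L_k|=\sum_i\Lambda_{u_i}(L_{i-1})\le\sum_i\Lambda_{u_i}(L_0).$$
Integrating over $t$ and using (2) gives $1-\int h\le\sum_i(1-g(u_i))\le d(1-\epsilon)$. ∎

## 4. Examples.

In each example we specify $f$ and a finite set $S$, and write $\delta$ for the largest smallness constant. One may take $\phi(x)=x$ and $C=S$. Alternatively, one may take any measurable $\phi$ with range $S$, and let $C$ be the whole state space.

**Example #1: The simplex.**

Let $f$ be uniform on the $d$-dimensional simplex $\{y\in\mathbf R^{d+1}:y\ge0,\ \sum y_i=1\}$. Shift it by $te_1,\dots,te_{d+1}$, where $0<t\le1/d$. All the translates lie in one hyperplane, which we identify with $\mathbf R^d$.

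Two translates meet in a copy of the simplex scaled by $1-t$, and all of them meet in a copy scaled by $1-dt$. Therefore
$$\epsilon=(1-t)^d,\qquad \delta=(1-dt)^d.$$
As $t\to0$ we have $(1-\delta)/(1-\epsilon)\to d$. So the factor $d$ in Proposition 1 is optimal in every dimension. At $t=1/d$ we have $\delta=0$, while $\epsilon\to1/e$ as $d\to\infty$.

**Example #2: A central section of the cube.**

Let $d\ge2$, and let $f$ be uniform on the symmetric convex body
$$K=\Big\{y\in[-1,1]^{d+1}:\ \sum y_i=0\Big\}.$$
We identify its hyperplane with $\mathbf R^d$ through the first $d$ coordinates. For $0<t<2$, let $S$ consist of the points
$$v_i=t\Big(e_i-\tfrac1{d+1}(1,\dots,1)\Big),\qquad 1\le i\le d+1.$$
This pair $(K,S)$ is a known extremal case of the inequality of Bohnenblust (1938) between circumradius and diameter; see Leichtweiss (1955). Our interest is in its overlaps, for which we claim that
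$$g(v_i-v_j)\ge(1-t/2)^2.\tag{4}$$

Indeed, $g(v_1-v_2)$ is the probability under $f$ that $y_1\ge t-1$ and $y_2\le1-t$. The pair $(y_1,y_2)$ has density on $[-1,1]^2$ proportional to $p(y_1+y_2)$, where $p$ is the density of a sum of $d-1$ independent uniform variables on $[-1,1]$. Given $y_1+y_2=s$, the event has probability $(1-t/(2-|s|))_+$. Both this probability and $p(s)$ are non-increasing in $|s|$. By Chebyshev's association inequality, replacing $p$ by a constant cannot increase the probability of the event. This proves (4).

A point of $\bigcap_i(K+v_i)$ satisfies $\sum y_i=0$ and
$$y_i\ge-\tau\ \text{ for all } i,\qquad\text{where }\ \tau=1-\frac{td}{d+1}.$$
For $t=1+1/d$ this forces $y=0$, and for larger $t$ the intersection is empty. We conclude that, for $t=1+1/d$,
$$C\text{ is }\big(1,\tfrac14(1-\tfrac1d)^2\big)\text{-pseudo-small but is not 1-small.}\tag{5}$$

Next let $\frac14<\epsilon<1$ and $t=2-2\sqrt\epsilon$, so that (1) holds. Then
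$$0<\tau\le2\sqrt\epsilon-1+\tfrac1d\le2(\epsilon-\tfrac14)+\tfrac1d.$$
The intersection lies in a simplex of volume $((d+1)\tau)^d/d!\le(e\tau)^d$. Also $|K|\ge2^d/d$, by (A3) applied to a sum of $d$ uniform variables. Hence
$$\delta\le d\,\Big[e\big(\epsilon-\tfrac14+\tfrac1{2d}\big)\Big]^d.\tag{6}$$

**Example #3: The cube.**

Let $d\ge2$, let $f$ be uniform on $[-1,1]^d$, and let $S=\{te_1,\dots,te_d\}$ with $0<t<2$. Then $\epsilon=(1-t/2)^2$ and $\delta=\epsilon^{d/2}$. So an exponential loss occurs for every $\epsilon<1$.

**Example #4: Noise with many modes.**

Let $d=1$ and let $N\ge5$ be an integer. Let $f$ be uniform on the points of $[-N,N]$ at distance more than $1/N$ from the integers, and let $S=\{0,\frac1N,\dots,1\}$. Then (1) holds with $\epsilon=(2N-9)/(2N-4)$, but $\delta=0$. Thus symmetry alone gives no threshold below 1.

## 5. An inequality for two linear functionals.

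We now work towards showing that (5) is asymptotically the worst case. The first step concerns a log-concave function which puts more than half of its mass on the left of an interval.

**Lemma 2.** *Let $h$ be log-concave on $[-1,1]$, with $\int_{-1}^0h=1+\kappa$ and $\int_0^1h=1-\kappa$, where $0<\kappa<1$. Then the average of $h$ over $[\frac14,1]$ is at most*
$$\frac{1-\kappa}{1+\kappa/4}=1-\frac{5\kappa}{4+\kappa}.$$

**Proof.** Let $q_j=\int_{j/4}^{(j+1)/4}h$ for $-4\le j\le3$. This sequence is log-concave by (A1). Put $T=q_1+q_2+q_3$. We may assume $T>0$, and then $q_0>0$. Define $\theta>0$ by
$$T=q_0(\theta+\theta^2+\theta^3).$$

If $q_1<\theta q_0$, then log-concavity would give $q_j<\theta^jq_0$ for $j=1,2,3$, which is impossible. So $q_1\ge\theta q_0$, and therefore $q_{-j}\le\theta^{-j}q_0$ for $1\le j\le4$. Summing gives $1+\kappa\le\theta^{-4}(1-\kappa)$, that is,
$$(1+\kappa)(1+\theta^4)\le2.$$

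Since $\theta^j+\theta^{4-j}\le1+\theta^4$ for $j=1,2,3$, we have $2(\theta+\theta^2+\theta^3)\le3(1+\theta^4)$. Hence
$$(1+\kappa)T\le3q_0=3(1-\kappa-T).$$
This rearranges to the stated bound on $\frac43T$. ∎

Define the odd increasing function
$$\Psi(\rho)=\tfrac{15}{14}\,\rho+\tfrac78\,\rho^3.$$

**Proposition 3.** *Let $\mu$ have a symmetric log-concave density $f$ on $\mathbf R^d$. Let $X$ and $Y$ be non-zero linear functionals, possibly proportional, with $|X|\le1$ and $|Y|\le1$ $\mu$-almost surely. Put $\rho=\mathbf E_\mu[\operatorname{sgn}X\operatorname{sgn}Y]$. If $g(u)\ge\frac14$, $X(u)\ge0$ and $Y(u)\ge0$, then*
$$X(u)+Y(u)\le2+\Psi(\rho).$$

Equality holds when $\mu$ is uniform on $[-1,1]^2$, $X$ and $Y$ are the coordinates, and $u=(1,1)$.

**Proof.** Put $a=X(u)-1$ and $b=Y(u)-1$. We must show that $a+b\le\Psi(\rho)$. When $\rho<0$ we shall write $\kappa=-\rho$ and $\sigma=-(a+b)$, so that the claim becomes $\sigma\ge\Psi(\kappa)$.

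Let
$$G(s,t)=4\mu(X>s,\,Y>t).$$
By symmetry, $G(0,0)=1+\rho$.

Let $m$ be the probability measure with density $\min[f(y),f(y-u)]/g(u)$. It is log-concave and symmetric about $u/2$, and $m\le4\mu$. Under $m$ we have $X\in[a,1]$ and $Y\in[b,1]$. In particular $a,b<1$ and $G(a,b)\ge1$. By (A1) and (A3),
$$m(X>t)\ge\frac{1-t}{1-a},\qquad a\le t\le\frac{1+a}2,\tag{7}$$
and likewise for $Y$ and $b$. After interchanging $X$ and $Y$ if necessary, there are three cases.

**Case 1: $a,b\ge0$.** By (A3), $\mu(X>a)\le(1-a)/2$ and $\mu(Y>b)\le(1-b)/2$. Symmetry and inclusion–exclusion give
$$\begin{aligned}G(-a,-b)&=4\mu(X<a,\,Y<b)\\&=4-4\mu(X>a)-4\mu(Y>b)+G(a,b)\ \ge\ 1+2(a+b).\end{aligned}$$
Since $G$ is log-concave,
$$(1+\rho)^2\ge G(a,b)\,G(-a,-b)\ge1+2(a+b).$$
Thus $\rho\ge0$ and $a+b\le\rho+\rho^2/2$. This is at most $\Psi(\rho)$, because $\frac1{14}\rho+\frac78\rho^3\ge\frac12\rho^2$ by the arithmetic–geometric mean inequality.

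**Case 2: $a\le b\le0$.** The claim is trivial if $\rho\ge0$, so suppose $\rho=-\kappa<0$. Put
$$A=\frac{-a}{1-a},\qquad B=\frac{-b}{1-b},\qquad z=\frac{2\sigma}{2+\sigma}.$$
Then $A\ge B$ and $\sigma=2z/(2-z)$. Concavity of $x/(1+x)$ gives $A+B\le z$.

By (7), $m(X\le0)\le A$ and $m(Y\le0)\le B$. So $1-\kappa=G(0,0)\ge1-z$, and hence $\sigma\ge2\kappa/(2-\kappa)$. With $x=1-\kappa$ we compute that
$$\frac{2\kappa}{2-\kappa}-\Psi(\kappa)=\frac{\kappa\,(49\kappa x^2-11x+3)}{56\,(2-\kappa)}.$$
If $\kappa\ge\frac13$, the bracket in the numerator is at least $16x^2-11x+3>0$, and we are done.

Suppose then that $\kappa<\frac13$. If $a<-\frac12$, then $\sigma>\frac12>\Psi(\frac13)$. Otherwise (7) applies with $t=\frac14$, and gives
$$G(\tfrac14,0)\ge\tfrac34(1-A)-B.$$
Apply Lemma 2 to the density of $X$ under the restriction of $4\mu$ to $\{Y>0\}$. Its average over $[\frac14,1]$ is $\frac43G(\frac14,0)$, so
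$$\frac{5\kappa}{4+\kappa}\le A+\tfrac43B\le\tfrac76(A+B)\le\tfrac76z.$$
Therefore
$$\sigma=\frac{2z}{2-z}\ge\frac{15\kappa}{14-4\kappa}\ge\tfrac{15}{14}\kappa+\tfrac{15}{49}\kappa^2\ge\Psi(\kappa),$$
where the last step uses $\frac78\kappa<\frac7{24}<\frac{15}{49}$.

**Case 3: $a>0>b$.** Since $m(X>a)=1$, the version of (7) for $Y$ gives
$$G(a,t)\ge\frac{1-t}{1-b},\qquad b\le t\le\frac{1+b}2.\tag{8}$$

Consider the density of $X$ under the restriction of $4\mu$ to $\{Y>0\}$. For $0<\eta<a$, its average over $[-\eta,\eta]$ equals $\mu(|X|<\eta)/\eta$ by symmetry, and this is at least 1 by (A3). Apply (A2) to the intervals $[-\eta,\eta]$, $[\eta,a]$ and $[a,1]$, and let $\eta\to0$. We find that the average over $[0,a]$ is either at least 1, or at least the average over $[a,1]$. In the second event it is also at least the average over $[0,1]$, which is $1+\rho$. Together with (8) at $t=0$, this yields
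$$1+\rho\ge\frac1{1-b}+a\min(1,\,1+\rho).\tag{9}$$

If $\rho\ge0$, then (9) and $1/(1-b)\ge1+b$ give $a+b\le\rho\le\Psi(\rho)$.

If $\rho=-\kappa<0$, then (9) says that $(1-\kappa)(1-a)(1-b)\ge1$. So $\kappa<1$ and $1-b\ge(1+a)/(1-\kappa)$, whence
$$\sigma\ge\frac{(1+a)\kappa}{1-\kappa}\ge(1+a+\kappa)\,\kappa+\kappa^3.$$
This is at least $\Psi(\kappa)$ if $a+\kappa\ge\frac1{14}$.

It remains to treat $a+\kappa<\frac1{14}$. Here $\Psi(\kappa)\le\frac54\kappa$, so we suppose that $\sigma<\frac54\kappa$ and seek a contradiction. Now $-b=a+\sigma<\frac12$, so (8) applies with $t=\frac14$.

Let $h$ be the density of $Y$ under the restriction of $4\mu$ to $\{X>0\}$. It satisfies the hypotheses of Lemma 2. Let $R'$, $M$, $N$ and $R$ be its averages over
$$[-1,-\tfrac14],\qquad[-\tfrac14,0],\qquad[0,\tfrac14],\qquad[\tfrac14,1],$$
respectively.

Consider also the density of $X$ under the restriction of $\frac{16}3\mu$ to $\{Y>\frac14\}$. Its integral over $[0,1]$ is $R$, and by symmetry its integral over $[-1,0]$ is $R'$. Applying (A2) to $[-1,0]$, $[0,a]$ and $[a,1]$, we see as before that its average over $[0,a]$ is at least $\min(R,R')$. Hence
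$$R-a\min(R,R')\ge\tfrac43G(a,\tfrac14)\ge\frac1{1-b}.\tag{10}$$

If $R'\ge R$, then (10) and Lemma 2 give
$$1-b\ge\frac{1+a}R\ge(1+a)\big(1+\tfrac54\kappa\big).$$
So $\sigma\ge\frac54\kappa$, a contradiction.

If $R'<R$, put $r=1-R'$. By Lemma 2, $0<r\le1$. Put also $w=4\kappa+3r$ and $x=\sigma+ar$. Our assumptions give
$$0<w<4,\qquad x\le w/3,\qquad x\le\tfrac54(\kappa+a)<\tfrac16.$$
By (10), $R\ge1+b+aR'=1-x$. The integrals of $h$ over $[-1,0]$ and $[0,1]$ then give
$$M=4(1+\kappa)-3R'=1+w,$$
$$N=4(1-\kappa)-3R\le1-4\kappa+3\sigma+3ar\le1+\frac w{14}.$$
In particular $N<M$. By (A1), the average of $h$ over each of $[\frac14,\frac12]$, $[\frac12,\frac34]$ and $[\frac34,1]$ is therefore at most $N^2/M$. So $RM\le N^2$. However,
$$RM\ge(1-x)(1+w)\ge1+\frac w2>\Big(1+\frac w{14}\Big)^2\ge N^2.$$
This contradiction finishes the last case. ∎

## 6. The threshold.

Averaging Proposition 3 gives a covering theorem.

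**Theorem 4.** *Let $f$ be a symmetric log-concave density which vanishes outside a symmetric convex body $K\subseteq\mathbf R^d$. Suppose that $g(v-v')\ge\frac14$ for all $v,v'\in S$. Then for some $z\in\mathbf R^d$,*
$$S\subseteq z+\Big(1-\frac1{40(d+1)}\Big)K.$$

**Proof.** We may assume that $S$ is compact and has at least two points. Let $R$ be the least number such that a translate of $RK$ contains $S$. Take the points $v_i$, functionals $\ell_i$ and weights $w_i$ given by (A4), and put
$$\alpha_{ij}=\ell_i(v_i-v_j),\qquad\kappa_{ij}=\int\operatorname{sgn}\ell_i(y)\,\operatorname{sgn}\ell_j(y)\,f(y)\,dy.$$
Thus $\alpha_{ij}\ge0$ and $\sum_{i,j}w_iw_j\alpha_{ij}=R$.

Proposition 3, with $X=\ell_i$, $Y=-\ell_j$ and $u=v_i-v_j$, gives
$$\alpha_{ij}+\alpha_{ji}\le2-\Psi(\kappa_{ij}).$$
For $i=j$ the left side is 0, while the right side is $2-\Psi(1)=\frac3{56}$. Consequently
$$2R\le2-\sum_{i,j}w_iw_j\Psi(\kappa_{ij})-\tfrac3{56}\sum_iw_i^2.$$

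If $\xi_1,\xi_2,\xi_3$ are independent with density $f$, then for $k=1$ and $k=3$,
$$\sum_{i,j}w_iw_j\kappa_{ij}^k=\mathbf E\Big[\Big(\sum_iw_i\prod_{n=1}^k\operatorname{sgn}\ell_i(\xi_n)\Big)^2\Big]\ge0.$$
So the sum involving $\Psi$ is non-negative. There are at most $d+1$ weights, so $\sum w_i^2\ge1/(d+1)$. Hence $R\le1-\frac3{112(d+1)}$, and $\frac3{112}>\frac1{40}$. ∎

For uniform densities we obtain a Helly-type theorem which involves only pairs.

**Corollary 5.** *Consider any family of translates of a symmetric convex body $K\subseteq\mathbf R^d$, every two of which meet in volume at least $\epsilon|K|$. If $\epsilon\ge\frac14$, then the intersection of the whole family has non-empty interior, and has volume at least $\big(\frac{4\epsilon-1}3\big)^d|K|$. For each $\epsilon<\frac14$ and all large $d$, the intersection can be empty.*

**Proof.** Let $S$ be the set of translation vectors. The case $\epsilon=1$ is trivial. For $\frac14\le\epsilon<1$, put $\theta=\frac43(1-\epsilon)$. By (3), Theorem 4 applies to $S/\theta$. So $S\subseteq z+\theta'K$ for some $z$ and some $\theta'<\theta$, and every translate contains $z+(1-\theta')K$.

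The last assertion follows from Example #2, with $t$ slightly larger than $1+1/d$. ∎

We now come to the result for Markov chains. The noise need not have bounded support.

**Theorem 6.** *Consider a shift chain on $\mathbf R^d$ with symmetric log-concave noise density, and let $C$ be $(1,\epsilon)$-pseudo-small.*

*(a) If $\epsilon\ge\frac14-\frac1{120(d+1)}$, then $C$ is 1-small.*

*(b) If $\epsilon>\frac14$, then $C$ is $(1,\delta)$-small with $\delta=\big(\frac16(\epsilon-\frac14)\big)^{d+2}$.*

**Proof.** Note that $f(0)=\max f$. Fix $0<\eta<\epsilon$, and put $c=\eta^24^{-d}f(0)$ and $L=\{f>c\}$. Since $\sqrt{f(0)f(y)}\le f(y/2)$,
$$\int\min(f,c)\le\int\sqrt{cf}\le\eta\,2^{-d}\int f(y/2)\,dy=\eta.$$
So $L$ has finite positive volume, and its closure is a symmetric convex body.

Let $\tilde f$ be $f$ conditioned on $L$. It is symmetric and log-concave, and its overlap function satisfies
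$$\tilde g(u)\ge g(u)-\int\min(f,c)\ge g(u)-\eta.\tag{11}$$

Suppose that $S\subseteq z+\theta L$ with $0<\theta<1$. Then for all $v\in S$ and all $y$,
$$f(z+(1-\theta)y-v)\ge f(y)^{1-\theta}\,f\Big(\frac{z-v}\theta\Big)^\theta\ge f(y)^{1-\theta}c^\theta\ge\frac c{f(0)}\,f(y).$$
Integrating, we see that $C$ is $(1,\delta)$-small with
$$\delta=\eta^2\,4^{-d}\,(1-\theta)^d.\tag{12}$$

For (a), we may take $\epsilon=\frac14-\frac1{120(d+1)}$. Then
$$\log_4(1/\epsilon)\le1+\frac2{59(d+1)\ln4}<1+\frac1{40(d+1)}.$$
Choose $\eta$ so small that $s=\log_4(1/(\epsilon-\eta))$ is also less than $1+\frac1{40(d+1)}$. Note that $s>1$. Since $\tilde g$ is log-concave and $\tilde g(0)=1$,
$$\tilde g(u/s)\ge\tilde g(u)^{1/s}\ge\tfrac14,\qquad u\in S-S.$$
Apply Theorem 4 to $\tilde f$ and $S/s$. As $s\big(1-\frac1{40(d+1)}\big)<1$, it gives $S\subseteq z+\theta L$ for some $\theta<1$. Thus (12) applies.

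For (b), take $\eta=\frac12(\epsilon-\frac14)$ and $\theta=1-\frac43\eta$. By (3) and (11),
$$1-\tilde g(u/\theta)\le\frac{\frac34-\eta}\theta=\tfrac34,\qquad u\in S-S.$$
Theorem 4 gives $S\subseteq z+\theta L$ for some $z$. The constant in (12) is then $\eta^2(\eta/3)^d\ge(\eta/3)^{d+2}$. ∎

We can summarise the theorem and the examples as follows. Among shift chains on $\mathbf R^d$ with symmetric log-concave noise, let $\epsilon_d$ be the supremum of those $\epsilon$ for which some $(1,\epsilon)$-pseudo-small set fails to be 1-small. Over the same chains, let $\delta_d(\epsilon)$ be the infimum of the best one-step smallness constants of non-empty $(1,\epsilon)$-pseudo-small sets.

**Corollary 7.** *For $d\ge2$,*
$$\frac14-\frac1{2d}\le\epsilon_d\le\frac14-\frac1{120(d+1)}.$$
*For fixed $\frac14<\epsilon<1$,*
$$\tfrac16\big(\epsilon-\tfrac14\big)\le\liminf_{d\to\infty}\delta_d(\epsilon)^{1/d}\le\limsup_{d\to\infty}\delta_d(\epsilon)^{1/d}\le\min\Big[e\big(\epsilon-\tfrac14\big),\ \sqrt\epsilon\,\Big].$$

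**Proof.** Combine Theorem 6 with (5), (6) and Example #3. ∎

## 7. Issues of log-concavity, symmetry and shift structure.

Theorem 6 makes three assumptions: the noise is log-concave, it is symmetric, and the transition laws are shifts of one another. We first replace log-concavity by unimodality. This can raise the threshold only slightly.

**Proposition 8.** *For a shift chain on $\mathbf R^d$ with symmetric unimodal noise density, every $(1,\epsilon)$-pseudo-small set with $\epsilon>\frac8{27}$ is 1-small.*

**Proof.** Let $\mu$ be the law of the noise conditioned on $L=\{f>c\}$, and let $K$ be the closure of $L$. By the first inequality in (11), if $c>0$ is small enough then $\mu$ has overlap at least some $\epsilon'>\frac8{27}$ on $S-S$. Since $\mu$ is a mixture of uniform laws on symmetric convex sets, its one-dimensional marginals are symmetric and unimodal.

We may assume that $S$ is compact and has at least two points. Use the notation of (A4), and put $Z=\ell_i-\ell_j$ and $u=v_i-v_j$, so that $Z(u)=\alpha_{ij}+\alpha_{ji}$. The common part of $\mu$ and its shift by $u$ is symmetric about $u/2$. Hence, if $Z(u)>0$, Gauss's inequality in (A3) gives
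$$\epsilon'\le2\mu\big(Z\ge Z(u)/2\big)\le\frac{16\,\mathbf E_\mu Z^2}{9\,Z(u)^2}.$$

Multiply by $Z(u)^2$ and average with the weights $w_iw_j$. Using Jensen's inequality, $\sum w_i\ell_i=0$ and $\mathbf E_\mu\ell_i^2\le\frac13$, we obtain
$$\epsilon'(2R)^2\le\tfrac{16}9\cdot\tfrac23.$$
So $R<1$. For all $v\in S$, we therefore have $f(\cdot-v)>c$ on the interior of $z+(1-R)K$. ∎

Without the shift structure, the elementary constants mentioned in the Introduction are the correct ones.

**Proposition 9.** *Let $C$ be $(1,\epsilon)$-pseudo-small, and suppose that $P(x,\cdot)$ has a unimodal density $f_x$ on $\mathbf R^d$ for each $x\in C$. Then $C$ is 1-small if either*

*(a) some $f_x$ is symmetric about a point, and $\epsilon>\frac12$; or*

*(b) some $f_x$ is log-concave, and $\epsilon>1-1/e$.*

*Neither constant can be replaced by a smaller one independent of $d$. This remains so if all the $f_x$ are log-concave and, in (a), each is symmetric about its own centre.*

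**Proof.** Let $\mu$ be the distinguished law, with density $f_0$, and let $z$ be its centre of symmetry or its mean. Let $\gamma$ be $\frac12$ or $1-1/e$, respectively. Every half-space with $z$ on its boundary has $\mu$-measure at most $\gamma$. In case (b) this is the log-concave form of Grünbaum's inequality (Lovász and Vempala, 2007).

Put $\eta=(\epsilon-\gamma)/2$. Choose $c,r>0$ so that $\int\min(f_0,c)<\eta$ and every slab of width $r$ has $\mu$-measure less than $\eta$. Each convex set $\{f_x>c\}$ then has $\mu$-measure greater than $\epsilon-\eta=\gamma+\eta$. If it missed a point within distance $r$ of $z$, it would lie in a half-space of measure less than $\gamma+\eta$. So every $f_x$ exceeds $c$ on the same ball.

For sharpness, fix $0<\tau<1$ and define laws $\mu_1,\dots,\mu_d$ as follows. In case (a), condition the uniform law on $[-1,1]^d$ on
$$y_i\ge\tau,\qquad\Big|\sum_jy_j-\tfrac{1+\tau}2\Big|\le\tfrac{\tau d}2.$$
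In case (b), condition $d$ independent standard exponential variables on
$$y_i\le1-\tau,\qquad\sum_jy_j\ge\big(1-\tfrac\tau2\big)d.$$
These laws are log-concave, and in (a) the law $\mu_i$ is symmetric about $\frac{1+\tau}2e_i$. For large $d$ their supports have no common point.

By the law of large numbers, the constraint on the sum has probability tending to 1. So the pairwise overlaps tend to $(1-\tau)/2$ and $1-e^{-(1-\tau)}$, respectively. Now let $\tau\to0$. ∎

**Remark.** Symmetry cannot be dropped from Theorem 6. By Example #1 and Proposition 9, the dimension-free threshold for shifts of general log-concave densities lies in $[1/e,\,1-1/e]$. By Example #2 and Proposition 8, the threshold for shifts of symmetric unimodal densities lies in $[\frac14,\frac8{27}]$. We do not know the exact value in either class.

## APPENDIX: Standard facts about densities and convex bodies.

**(A1) Log-concavity.** The theorem of Prékopa (1973) states that integrating out some of the variables of a log-concave function leaves a log-concave function. Let $\mu$ have a log-concave density, and let $X$ and $Y$ be non-zero linear functionals. We use four consequences.

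* The image under $X$ of the restriction of $\mu$ to a convex set has a log-concave density.
* The function $(s,t)\mapsto\mu(X>s,Y>t)$ is log-concave.
* The overlap function $g$ is log-concave.
* The integrals of a log-concave function over consecutive intervals of equal length form a log-concave sequence with no internal zeros.

**(A2) Three intervals.** Given three consecutive intervals, the average of a unimodal function over the middle one is at least the smaller of its averages over the outer two. Indeed, each value on the middle interval is at least the smaller of the two outer suprema.

**(A3) Symmetric unimodal laws.** Let $Z$ have a unimodal density which vanishes outside $[p,q]$ and is symmetric about the midpoint. Its law is a mixture of uniform laws on intervals centred at that midpoint. Hence
$$\mathbf P(Z>t)\ge\frac{q-t}{q-p},\qquad p\le t\le\frac{p+q}2.$$
If $p=-q$, it follows in the same way that $\mathbf P(|Z|<t)\ge t/q$ for $0\le t\le q$, that $\mathbf EZ^2\le q^2/3$, and that
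$$\mathbf P(|Z|\ge t)\le\frac{4\,\mathbf EZ^2}{9t^2},\qquad t>0.$$
The last bound is Gauss's inequality. For uniform laws it reduces to $x^2(1-x)\le\frac4{27}$ on $[0,1]$.

**(A4) Smallest enclosing balls.** Let $K\subseteq\mathbf R^d$ be a symmetric convex body, and let $S$ be a compact set with at least two points. Let $z+RK\supseteq S$ with $R$ minimal. Then there are at most $d+1$ triples $(v_i,\ell_i,w_i)$, with $v_i\in S$, $\ell_i$ a linear functional and $w_i>0$, such that
$$|\ell_i|\le1\text{ on }K,\qquad\ell_i(v_i-z)=R,\qquad\sum w_i=1,\qquad\sum w_i\ell_i=0.$$

To see this, let $\mathcal A$ be the compact set of functionals $\ell$ such that $|\ell|\le1$ on $K$ and $\ell(v-z)=R$ for some $v\in S$. If $0$ were not in the convex hull of $\mathcal A$, then some vector $e$ would have $\ell(e)>0$ for all $\ell\in\mathcal A$. By compactness, moving $z$ slightly in the direction $e$ would reduce $R$. So $0$ lies in the convex hull, and Carathéodory's theorem gives the triples.

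Since $\ell_i(v_j-z)\le R$, the numbers $\alpha_{ij}=\ell_i(v_i-v_j)$ are non-negative. Since $\sum w_i\ell_i=0$, they satisfy $\sum_{i,j}w_iw_j\alpha_{ij}=R$.
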